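# Locomotive fleet fueling along unique shortest paths: a treewidth dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks on which rail networks the locomotive fleet fueling problem can be approximated within a constant factor. Each run of a train is assumed to follow a unique shortest path within one day and to have a single delay cost. Tanker trucks are identical and supply at least one locomotive tank per day. On networks of treewidth $w$, rounding a linear program gives the ratio $O(rw^4\log(2wL))$. Here $r$ bounds the number of runs within the range of a tank, and $L$ counts the fuel prices after rounding to powers of two. On planar networks a logarithmic factor is unavoidable unless NP = ZPP, even for $r=L=1$. Hence, if $r$ and $L$ are bounded and NP ≠ ZPP, a minor-closed class of networks admits a constant factor exactly when its treewidth is bounded.

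**Keywords:** Railway application, approximation algorithms, treewidth, planar networks

## 1. Introduction

A railway pays for fuel, for the delays caused by refueling, and for the tanker trucks that it contracts at its yards. Raviv and Kaspi [1] formulated the joint minimization of these costs as a mixed integer program and solved large instances with very small gaps. Other computational approaches are due to Nourbakhsh and Ouyang [2] and to Kumar and Bierlaire [3].

The model of [1] deliberately leaves out the track layout, so its complexity analysis allows arbitrary itineraries. Actual trains tend to follow shortest paths in sparse, nearly planar networks. It is natural to ask whether this structure guarantees good solutions and good lower bounds. The problem is described in [1] as APX-complete, but the proof there establishes only hardness. No constant-factor algorithm is given.

The closest earlier results concern the special case in which stations must be placed on each of a given set of paths, with no prices, delays or capacities. This case also arises in the location of alternative-fuel stations [4, 5]. For unique shortest paths, a logarithmic ratio follows from set covering or from VC-dimension arguments [5, 6]. On trees it is a multicut problem, for which a constant ratio is known [7].

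On the negative side, hitting straight lines in the plane is APX-hard [8] and has an unbounded integrality gap [10]. Logarithmic hardness is known for abstract sets that pairwise share at most one element [9], but those sets do not come with a planar network. I am not aware of an earlier logarithmic hardness result for unique shortest paths in planar networks. Nor am I aware of a constant ratio for bounded treewidth with arbitrary station costs.

The main contribution of this paper is a classification of the minor-closed classes of networks, under the assumptions listed in the abstract. Planarity does not remove the logarithmic barrier. Bounded treewidth does, even with arbitrary contracting costs and binding daily capacities. The key step shows that every unique shortest path splits into $O(w)$ pieces from a family that stays sparse on every subset of the yards.

Section 2 defines the model, states the theorem and proves planar hardness. Section 3 presents the relaxation. Section 4 selects the yards, and Section 5 determines the numbers of trucks. Section 6 shows that the integrality gap grows at least linearly with the treewidth and examines the assumptions.

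## 2. Notation and mathematical formulation

The notation follows [1]. Locomotives, stops, yards and days are indexed by $i$, $j$, $k$ and $d$. All data are nonnegative.

**Parameters**

| Symbol | Meaning |
|---|---|
| $LT_i$, $N_i$ | Tank capacity and number of stops of locomotive $i$ |
| $yard(i,j)$, $day(i,j)$ | Place and day of a stop |
| $D_{i,j}$, $FC_{i,j}$ | Delay cost of a stop, and consumption until the next stop |
| $P_k$, $CC_k$, $TT_k$ | Fuel price, cost per truck and daily capacity per truck at yard $k$ |

**Decision variables**

| Symbol | Meaning |
|---|---|
| $y_k$ | Number of trucks, a nonnegative integer |
| $x_{i,j}$ | Binary indicator of refueling |
| $f_{i,j}$, $v_{i,j}$ | Fuel bought and fuel on arrival, both nonnegative; $v_{i,1}\le LT_i$ is given |

The problem is to minimize

$$\sum_k CC_k\,y_k+\sum_{i,j}\big(D_{i,j}x_{i,j}+P_{yard(i,j)}f_{i,j}\big)\tag{1}$$

subject to

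$$v_{i,j+1}=v_{i,j}+f_{i,j}-FC_{i,j}\qquad\forall i,\ j<N_i\tag{2}$$

$$v_{i,j}+f_{i,j}\le LT_i,\qquad f_{i,j}\le LT_i\,x_{i,j}\qquad\forall i,j\tag{3}$$

$$\sum_{(i,j):\,yard(i,j)=k,\ day(i,j)=d}f_{i,j}\le TT_k\,y_k\qquad\forall k,d.\tag{4}$$

A *rail network* is an undirected graph with positive edge lengths. Some nodes are yards, and the others are junctions. A *geodesic* is a path, possibly a single node, that is the unique shortest path between its ends. Every subpath of a geodesic is a geodesic.

An instance on a rail network is *regular* if the following two conditions hold.

1. The stops of each locomotive are divided into consecutive blocks, called *runs*. The stops of a run are all the yards along one geodesic, in order. They have the same day and the same delay cost.
2. All trucks have the same capacity $TT$, and $LT_i\le TT$ for every $i$.

A trip that passes midnight counts as two runs. The conditions on delay costs and capacities hold in all the test instances of [1].

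Let $r$ be the largest number of runs met by consecutive stops $j_1,\dots,j_2$ of a locomotive $i$ with $\sum_{j=j_1}^{j_2-1}FC_{i,j}<LT_i$. Let $\hat P_k$ be $P_k$ rounded up to an integer power of two, with zero left unchanged. Let $L$ be the number of distinct values of $\hat P_k$. Finally, let $N=\sum_iN_i$.

**Theorem 1:**

(a) Given a feasible regular instance and a tree decomposition of its network of width $w\ge1$, a deterministic polynomial algorithm finds a solution of cost $O(rw^4\log(2wL))$ times the optimum. The same bound holds relative to the linear relaxation (5)–(7) below.

(b) There is a constant $c>0$ such that, unless NP = ZPP, no deterministic polynomial algorithm has ratio $c\ln N$ for regular instances on planar networks. This holds even if $r=L=1$, every node is a yard, and all yards are identical.

(c) Suppose that NP ≠ ZPP, and fix upper bounds of at least 1 on $r$ and $L$. Regular instances on a minor-closed class of graphs admit a deterministic polynomial constant-factor algorithm if and only if the class has bounded treewidth.

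The lower bounds use **covering instances**. Given a family of geodesics, choose $\Lambda$ larger than all their lengths. Extend each geodesic to length $2\Lambda$ by a pendant edge leading to a new destination yard. This preserves planarity and any treewidth bound $w\ge1$.

On each extended geodesic, run one locomotive that starts with $\Lambda$ gallons, has a tank of $2\Lambda$ gallons and burns one gallon per unit length. Set prices and delay costs to zero, and let $TT$ be the total capacity of all tanks. Each locomotive needs one purchase, and any yard on its original geodesic can supply it. The instance is regular with $r=L=1$. Its optimum is the least contracting cost of a set of yards that meets all the given geodesics.

Recall that a hitting set instance consists of nonempty sets $S_1,\dots,S_M\subseteq\{1,\dots,n\}$. Let $\tau$ be the least size of a set that meets them all. The next reduction bends lines slightly around grid points, a device used by Fox, Pach and Suk [11] for a counting problem. The lines play a role similar to that of the codewords in [9].

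**Proposition 1:** A randomized polynomial algorithm maps a hitting set instance to an integer $H$ and a planar covering instance in which every node is a yard of contracting cost 1. The optimum is always at most $(\tau+\frac12)H$. With probability at least $\frac12$ it exceeds $(\tau-\frac12)H$.

**Proof:** Put $R=32n^2M$ and $H=4n^2R$. The *sites* of element $e$ are the points $(2e-1,h)$ with $h\in\{1,\dots,H+2nR\}$. There are at most $2nH$ sites in all.

Consider the $RH$ lines $\ell(\xi)=b+s\xi$ with $b\in\{1,\dots,H\}$ and $s\in\{1,\dots,R\}$. Independently give each line a uniformly random set $S(\ell)$ from $S_1,\dots,S_M$. Replace the line by the polygonal curve through the points

$$(\xi,\ \ell(\xi)+\varepsilon_{\ell,\xi}),\qquad \xi=0,1,\dots,2n.$$

The offset $\varepsilon_{\ell,\xi}$ is zero if $\xi=2e-1$ with $e\in S(\ell)$. Otherwise it lies in $(0,\frac13]$. The curve therefore visits a site of $e$ exactly when $e\in S(\ell)$.

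Curves with the same $s$ are disjoint. For curves with different values of $s$, the difference of their heights is strictly monotone. Indeed, in each unit step the difference of the lines changes by at least 1, and the difference of the offsets by at most $\frac23$. Thus two curves meet at most once.

The offsets can be chosen so that only sites lie on three or more curves. Insert the curves one at a time, fixing the offsets at odd $\xi$ before those at even $\xi$. Each earlier crossing that is not a site excludes at most one value of one free offset. Polynomially many candidate values therefore suffice.

*The network.* Place a node at every end, bend and crossing, and let the pieces of the curves be the edges. This graph is planar. Let $B$ be its number of nodes. For a curve $g$, let $\sigma_g(u)$ be $-1$, $0$ or $1$ according as node $u$ is below, on or above $g$. Give edge $uu'$ the length

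$$1+B\sum_g|\sigma_g(u)-\sigma_g(u')|.$$

Let curve $g_0$ have ends $u_0,u_1$, and put $\Sigma=\sum_g|\sigma_g(u_0)-\sigma_g(u_1)|$. Each $\sigma_g$ is monotone along $g_0$, so $g_0$ has length less than $B(\Sigma+1)$.

Any other path from $u_0$ to $u_1$ visits a node off $g_0$, since no edge of another curve has both ends on $g_0$. Along that path $\sigma_{g_0}$ leaves zero and returns. Its length is therefore at least $B(\Sigma+2)$. Hence every curve is a geodesic. Form the covering instance of these geodesics.

*Upper bound.* The sites of the elements of a minimum hitting set meet every curve. Their number is at most $\tau(H+2nR)\le(\tau+\frac12)H$.

*Lower bound.* Fix a set $Z$ of at most $(\tau-\frac12)H$ sites. The $H$ straight lines of any one slope are disjoint, so at most $|Z|/\tau$ of them contain $\tau$ or more points of $Z$. Over all slopes, at least $RH/(2n)$ lines contain fewer than $\tau$ points of $Z$.

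For such a line, the elements represented by these points do not form a hitting set. Its curve therefore avoids $Z$ with probability at least $1/M$. These events are independent, and the expected number that occur is at least $RH/(2nM)=16nH$. By the Chernoff bound, the probability that fewer than $8nH$ curves avoid $Z$ is at most $\exp(-2nH)$.

There are at most $4^{nH}$ choices of $Z$. So with probability at least $\frac12$, every such $Z$ is avoided by at least $8nH$ curves. In that event consider any set of at most $(\tau-\frac12)H$ nodes. Its sites miss at least $8nH$ curves, and its other nodes meet at most $2nH$ curves. It is not a feasible solution. ■

**Proof of Theorem 1(b):** For some $c_0>0$, it is NP-hard to distinguish $\tau\le t$ from $\tau\ge c_0t\ln(n+M)$, where $t$ is a given positive integer; see Dinur and Steurer [12]. The instance of Proposition 1 has $N\le(n+M)^{c_1}$ for a constant $c_1$. Take $c=c_0/(3c_1)$.

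In the first case, an algorithm with ratio $c\ln N$ always returns a value of at most $\frac12c_0tH\ln(n+M)$. In the second case, the optimum exceeds this value with probability at least $\frac12$. Thus NP ⊆ coRP, which implies NP = ZPP. ■

## 3. Strengthening the formulation

The relaxation uses the equivalence between inventory bounds and time windows that is familiar from lot-sizing [13]. Put

$$a_{i,j}=\sum_{j'<j}FC_{i,j'}-v_{i,1},\qquad F_i=a_{i,N_i}.$$

Locomotives with $F_i\le0$ need no fuel and are discarded. The **window** of stop $(i,j)$ is the interval $(a_{i,j},\,a_{i,j}+LT_i]$. By (2), the conditions $v_{i,j}\ge0$ and $v_{i,j}+f_{i,j}\le LT_i$ read

$$\sum_{j'<j}f_{i,j'}\ge a_{i,j},\qquad \sum_{j'\le j}f_{i,j'}\le a_{i,j}+LT_i .$$

If the gallons are numbered in order of purchase, each point of $(0,F_i]$ is therefore bought at a stop whose window contains it.

Conversely, any assignment of $(0,F_i]$ to stops that respects the windows satisfies both inequalities. Every point up to $a_{i,j}$ is assigned before stop $j$, and every point assigned by stop $j$ is at most $a_{i,j}+LT_i$.

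Split $(0,F_i]$ at the window endpoints into *elementary intervals* $I$. Let $\lambda_{i,j,I}$ be the fraction of $I$ bought at stop $j$. It is fixed at zero unless the window of $j$ contains $I$. The relaxation has nonnegative continuous variables and minimizes

$$\sum_kCC_k\,y_k+\sum_{i,j}D_{i,j}x_{i,j}+\sum_{i,j,I}P_{yard(i,j)}\,|I|\,\lambda_{i,j,I}\tag{5}$$

subject to

$$\sum_j\lambda_{i,j,I}=1\quad\forall i,I,\qquad \lambda_{i,j,I}\le x_{i,j}\le y_{yard(i,j)}\quad\forall i,j,I\tag{6}$$

$$\sum_{(i,j):\,yard(i,j)=k,\ day(i,j)=d}\ \sum_I|I|\,\lambda_{i,j,I}\le TT\,y_k\qquad\forall k,d.\tag{7}$$

A solution of (1)–(4) gives a solution of (5)–(7) of no greater cost, once surplus fuel and empty refueling stops are removed. From now on, $(x,y,\lambda)$ is an optimal solution of the relaxation, and $y(A)=\sum_{k\in A}y_k$.

A **stretch** is the set of those yards on a geodesic whose rounded price $\hat P_k$ is at most some threshold. The next step groups the fuel into *orders*, each to be bought at a single yard of a stretch. Prices are handled by the filtering idea of Lin and Vitter [14].

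**Proposition 2:** The required fuel can be partitioned in polynomial time into orders $o$, each with a day, a volume $0<g_o\le TT$, a stretch $A_o$, and numbers $\alpha_{o,k}\ge0$ that vanish outside $A_o$, such that

$$\alpha_{o,k}\le y_k,\qquad \sum_k\alpha_{o,k}\ge\frac1{4r},\qquad \sum_{o\text{ on day }d}g_o\,\alpha_{o,k}\le TT\,y_k.\tag{8}$$

Buying each order at any one yard of its stretch satisfies (2) and (3). The resulting delay and fuel costs are at most $5r$ and $8r$ times the corresponding terms of (5).

**Proof:** Fix a locomotive and omit its index. The stops whose windows contain an elementary interval $I$ belong to at most $r$ runs. Give $I$ to a run $\rho$ with $\sum_{j\in\rho}\lambda_{j,I}\ge1/r$.

Consider a run $\rho$ that receives an interval. Then $x(\rho)=\sum_{j\in\rho}x_j\ge1/r$. For each $j\in\rho$, place weight $x_j$ on both endpoints of its window. Sweep $(0,F]$ from the left. Cut whenever the weight passed since the last cut, including that of the current point, exceeds $1/(2r)$.

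This produces at most $4r\,x(\rho)+1\le5r\,x(\rho)$ half-open cells, each with weight at most $1/(2r)$ in its interior. The intervals given to $\rho$ within one cell, if there are any, form an order. Since the delay cost is constant on $\rho$, the delay bound follows.

For an order $o$, define

$$\bar\lambda_j=\frac1{g_o}\sum_{I\subseteq o}|I|\,\lambda_{j,I},\qquad p_o=\sum_jP_{yard(j)}\bar\lambda_j .$$

The numbers $\bar\lambda_j$ sum to 1 and satisfy $\bar\lambda_j\le x_j$. Their sum over $\rho$ is at least $1/r$.

A window that meets the cell without containing it has an endpoint in its interior. Hence the stops of $\rho$ whose windows contain the cell carry at least $1/(2r)$ of $\bar\lambda$. In particular, $g_o\le LT\le TT$. These stops are consecutive, so they are the yards of a geodesic. Let $A_o$ consist of those with $\hat P_k\le8rp_o$, and let $\alpha_{o,k}$ be the corresponding $\bar\lambda_j$.

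The yards removed by this threshold have $P_k>4rp_o$, so they carry at most $1/(4r)$ of $\bar\lambda$. This proves the second inequality of (8). The other two follow from (6) and (7). Every permitted purchase respects the windows and costs at most $8rp_og_o$. Finally, $\sum_op_og_o$ is the fuel term of (5). ■

## 4. Covering the stretches

Put $W=w+1$. Root the tree decomposition and subdivide it so that the root bag has one node and every other bag has at most one node absent from its parent. Order the network nodes by their topmost bags. This gives the usual *elimination tree* $T$ on the nodes.

Write $T(z)$ for the subtree rooted at $z$, and call a proper ancestor of $z$ a node *above* $z$. The elimination tree has two standard properties.

- Every edge of the network joins a node to a node above it. Consequently every path has a node that is above all its other nodes.
- At most $w$ nodes outside $T(z)$ have a neighbor in $T(z)$.

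Let $B(z)$ consist of $z$ and these outside nodes, so that $|B(z)|\le W$.

A *record* of a walk is a node that is above all the preceding nodes. The first node counts as a record. A geodesic is *ascending* if its last node is a record. Every geodesic is the union of two ascending geodesics that meet at its highest node.

As in contraction hierarchies [15], define a digraph $\Gamma$ of shortcuts. It has an arc $u\to u'$ if $u'$ is above $u$ and there is a geodesic from $u$ to $u'$ whose other nodes all lie in $T(u)$. The arc has the length of that geodesic.

The records of an ascending geodesic form a path in $\Gamma$. Conversely, a path of $\Gamma$ expands into a walk of the same length whose records are exactly its nodes. It follows that the record sequence of an ascending geodesic, and each of its subpaths, is the unique shortest path in $\Gamma$ between its ends.

**Lanes.** For a node set $\Phi$ and $u\notin\Phi$, let $lane(u,\Phi)$ be a shortest path in $\Gamma-\Phi$ from $u$ to the highest node reachable from $u$. Break ties by always taking the lowest possible next node. This path depends only on $u$ and on the nodes of $\Phi$ above $u$. Its suffix from any node $u'$ is $lane(u',\Phi)$.

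A *lane system at $z$* is a sequence of disjoint paths

$$R_h=lane(b_h,\ R_1\cup\dots\cup R_{h-1}),\qquad b_h\in B(z).$$

It is determined by a sequence of distinct nodes of $B(z)$, so there are fewer than $3W!$ such systems. Let $\mathcal L(z)$ consist of all paths that occur in them, together with the arcs leaving $z$. Each path of a system is the last path of some system, so $|\mathcal L(z)|\le4W!$.

An ascending geodesic is **tame** if, for every $z$ at or above its first node, its records at or above $z$ form a possibly empty prefix of a member of $\mathcal L(z)$.

The next proof deletes shortest paths repeatedly, as was done for bounded pathwidth in [16]. Lane systems keep track of these deletions when the decomposition branches.

**Proposition 3:** Every geodesic is a union of at most $4W$ tame subpaths, which can be found in polynomial time.

**Proof:** It suffices to cover an ascending geodesic $Q$ by $2W$ tame subpaths. Let $u_1$ be its first node. Given $u_h$, put

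$$R_h=lane(u_h,\ R_1\cup\dots\cup R_{h-1}).$$

Let $u_{h+1}$ be the first later record of $Q$ outside $R_h$, and stop if there is none.

Assume inductively that the records from $u_h$ onward avoid the earlier lanes. Suppose that one of these records lies on $R_h$. The record sequence from $u_h$ to that node is the unique shortest path in $\Gamma$ and is still available, so it coincides with the corresponding part of $R_h$. Thus the records never return to $R_h$ after leaving it. This continues the induction. It also shows that every $R_h$ ends at or above the last node of $Q$, because that node is reachable from $u_h$.

Fix $h$ and a node $z$ at or above $u_h$. The lanes $R_1,\dots,R_h$ all start in $T(z)$. If one of them reaches a node at or above $z$, its first such node belongs to $B(z)$. Indeed, that node is either $z$ or the head of an arc from $T(z)$. By the two properties of lanes, the nonempty parts of $R_1,\dots,R_h$ at or above $z$ form a lane system at $z$.

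This has two consequences. First, taking $z$ to be the last node of $Q$ shows that there are at most $W$ lanes. Second, the part of $Q$ from $u_h$ to its last record on $R_h$ is tame.

The remaining parts of $Q$ correspond to single arcs $u\to u'$, one between each two consecutive lanes. These are tame too. For $z=u$, the arc belongs to $\mathcal L(z)$. For a higher $z$, the only record that can remain is $u'$. In that case $u'\in B(z)$, and it is the first node of $lane(u',\emptyset)\in\mathcal L(z)$.

The construction computes at most $W$ lanes for $Q$ and never enumerates $\mathcal L(z)$. ■

For a node set $X$, the *$X$-sequence* of a path lists its nodes in $X$ in the order visited.

**Proposition 4:** For every $X$ and every $m\ge1$, the $X$-sequences of tame geodesics have at most $32W^2W!\,|X|\,m^2$ distinct nonempty prefixes of length at most $m$.

**Proof:** Assume $X\ne\emptyset$. Add the root to $X$ and close the set under lowest common ancestors. The resulting set $\bar X$ has at most $2|X|$ nodes.

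Let $Q$ be tame with first node $u$, and let $z$ be the lowest node of $\bar X$ at or above $u$. Write $Q=Q'Q''$, where $Q''$ starts at the first record at or above $z$. Either part may be empty. By tameness, $Q''$ is a prefix of the expansion of a member of $\mathcal L(z)$.

Suppose that $Q'$ meets $X$. This part lies in the subtree of one child of $z$. Let $z'$ be the highest node of $\bar X$ in that subtree. Then $Q'\cap X\subseteq T(z')$, and $z'$ determines $z$.

By the choice of $z$, the node $u$ is outside $T(z')$. So is the last node of $Q$, since it is at or above $u$. All visits of $Q$ to $T(z')$ therefore lie between its first and last visits to $B(z')\setminus\{z'\}$. The subpath between these two visits is a geodesic, so it is determined by one of at most $w^2$ ordered pairs of nodes. The $X$-sequence of $Q'$ is a prefix of the $(X\cap T(z'))$-sequence of this subpath.

A prefix of length at most $m$ is thus determined by three choices:

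- either $z$ alone, or $z'$ and an ordered pair, in at most $2|X|(1+w^2)\le2|X|W^2$ ways;
- a member of $\mathcal L(z)$, in at most $4W!$ ways;
- the numbers of terms taken from $Q'$ and $Q''$, in at most $4m^2$ ways. ■

Sparse families of this kind can be rounded by the quasi-uniform sampling method of Varadarajan [17] and Chan et al. [18]. The following version is proved in the appendix for completeness.

**Lemma 1:** Let $\mathcal A$ be a given family of sequences of distinct yards, and let $\varphi\ge2$. Suppose that, for all $X$ and $m$, their restrictions to $X$ have at most $\varphi|X|m^2$ distinct nonempty prefixes of length at most $m$. Let $\tilde y\ge0$ have sum at least 1 on every sequence. Then a deterministic polynomial algorithm finds a set of yards that meets every sequence and costs $O(\log\varphi)\sum_kCC_k\tilde y_k$.

**Proposition 5:** For $\eta>0$, one can find in polynomial time a set $S$ of yards that meets every stretch $A$ with $y(A)\ge\eta$ and satisfies

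$$\sum_{k\in S}CC_k=O\!\left(\frac{W(W\log W+\log L)}{\eta}\right)\sum_kCC_k\,y_k .$$

**Proof:** There are polynomially many stretches. For each one with $y(A)\ge\eta$, Proposition 3 gives a tame subpath on which $A$ has weight at least $\eta/(4W)$. Put the sequence of yards of $A$ on this subpath into $\mathcal A$.

Apply Proposition 4 to $X\cap\{k:\hat P_k\le\theta\}$ for each of the $L$ relevant thresholds $\theta$. This verifies the hypothesis of Lemma 1 with $\varphi=32W^2W!\,L$. Take $\tilde y=4Wy/\eta$. ■

## 5. Contracting the trucks

A yard in every stretch is not yet a solution, because many orders may depend on the same yard on the same day. The following property of unions of stretches controls this competition.

**Proposition 6:** A union $U$ of at most $q$ stretches contains at most $4q$ pairwise disjoint stretches whose total weight is at least $y(U)/(2W^2)$.

**Proof:** For each end of each underlying geodesic, mark a bag that contains it. Mark the root bag too, and close the marked set under lowest common ancestors. At most $4q$ bags are marked. Let $Z$ be their union.

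Each component of the decomposition tree without the marked bags is adjacent to one or two marked bags. If there are two, they are a bag $\beta$ and its nearest marked ancestor $\beta^+$. Assign each component to its lowest adjacent marked bag. Let $V_\beta$ be the set of nodes outside $Z$ that occur in the components assigned to $\beta$. These sets partition the nodes outside $Z$. All outside neighbors of $V_\beta$ lie in $\beta\cup\beta^+$, where $\beta^+$ is empty for the root.

The geodesics end in $Z$. Hence every maximal subpath inside $V_\beta$ is the interior of a geodesic between two nodes of $\beta\cup\beta^+$. There are at most $\binom{2W}2$ such interiors. On each one, the contributions of the stretches that traverse it together form a single stretch, namely the one with the largest threshold.

Now add every node of $Z$ to the part $V_\beta$ of one marked bag that contains it. A single yard is a stretch. So $U$ is divided into at most $4q$ parts, each a union of at most $\binom{2W}2+W=2W^2$ stretches. Choose the heaviest stretch in each part. ■

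Set $\eta=1/(320\,rW^2)$, take $S$ from Proposition 5, and define

$$Y_k=\lfloor y_k/\eta\rfloor+\mathbf 1[k\in S].$$

Every stretch $A$ satisfies

$$Y(A)\ge\frac{y(A)}{2\eta}-1.\tag{9}$$

To see this, cut $A$ along its geodesic into successive minimal pieces of weight at least $\eta$, leaving a remainder of weight below $\eta$. A piece with last yard $k$ has weight below $\eta+y_k$. It meets $S$, so its $Y$-value is at least $1+\lfloor y_k/\eta\rfloor\ge(\eta+y_k)/(2\eta)$. Summing over the pieces gives (9).

**Proposition 7:** Every set $\mathcal O$ of orders of the same day satisfies

$$\sum_{o\in\mathcal O}g_o\le TT\cdot Y\Big(\bigcup_{o\in\mathcal O}A_o\Big).$$

**Proof:** Let $V>0$ be the total volume, and put $q=\lceil V/TT\rceil$. The first step is to find at most $q$ orders whose stretches have a union $U$ with $y(U)\ge q/(16r)$. If $q=1$, any order will do, by (8).

Otherwise, let $\delta_k$ be the total volume of the orders in $\mathcal O$ whose stretches contain $k$. By (8),

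$$\frac V{4r}\le\sum_k\sum_{o\in\mathcal O}g_o\,\alpha_{o,k}\le\sum_ky_k\min\{\delta_k,TT\}.$$

Draw $q$ orders independently, with probabilities $g_o/V$. Yard $k$ belongs to the union of their stretches with probability

$$1-(1-\delta_k/V)^q\ \ge\ 1-\exp(-\delta_k/TT)\ \ge\ \frac{\min\{\delta_k,TT\}}{2\,TT}.$$

The expected weight of the union is thus at least $V/(8r\,TT)\ge q/(16r)$. Hence the required orders exist.

Proposition 6 and (9) now give

$$Y(U)\ge\frac{q}{16r\cdot2W^2\cdot2\eta}-4q=q\ge\frac V{TT}.\qquad■$$

**Proof of Theorem 1(a):** By Proposition 7 and the max-flow min-cut theorem, the orders of each day can be split among their permitted yards with load at most $TT\,Y_k$ at yard $k$.

Round this assignment as in Lenstra, Shmoys and Tardos [19]. Cancel cycles until its support is a forest, and root each tree at a yard. Give every split order entirely to one of its child yards. A yard receives at most one such order, and only if $Y_k\ge1$. Its load is then at most $TT\,Y_k+TT\le2\,TT\,Y_k$.

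Contract $2Y_k$ trucks at yard $k$. Constraint (4) holds. Proposition 2 gives (2), (3) and the bounds on the delay and fuel costs. By Proposition 5, the contracting cost is

$$O\big(rW^3(W\log W+\log L)\big)\sum_kCC_k\,y_k .$$

All three costs are within a factor $O(rw^4\log(2wL))$ of the corresponding terms of (5). ■

**Proof of Theorem 1(c):** For any fixed bound on the treewidth, a decomposition of that width can be computed in linear time [20], and part (a) applies. By Robertson and Seymour [21], the graphs that exclude a fixed planar minor have bounded treewidth. A minor-closed class of unbounded treewidth therefore contains all planar graphs, and part (b) applies. ■

## 6. Extensions

The **dependence on the treewidth** cannot be made logarithmic for this relaxation. The construction below places Burling's graphs on a rail network and uses the weights of Walczak [22].

**Proposition 8:** For every $w\ge1$, there is a regular instance of treewidth at most $w$, with $r=L=1$, whose optimum is at least $(w+1)/8$ times the value of (5)–(7).

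**Proof:** Construct networks $G_h$ whose nodes have heights. The length of an edge is the difference of the heights of its ends. The junctions at height $2h$ are the *ports* of $G_h$. The network $G_1$ is a yard of cost 1 at height 1, joined to a port at height 2.

Suppose that $G_h$ has $p$ ports. Take an outer copy of $G_h$, with its costs multiplied by $p$. For each outer port $a$, take an inner copy of $G_h$ with unchanged costs. For each port $b$ of that inner copy, add a yard $k$ of cost 1 at height $2h+1$, two junctions $c,c'$ at height $2h+2$, and the edges

$$ac,\quad bc,\quad bk,\quad kc',\quad ac'.$$

This is $G_{h+1}$, and it has $2p^2$ ports. Three facts follow by induction.

- The treewidth of $G_h$ is at most $h$. Add $a$ to all bags of its inner copy, and attach the new five-cycles using bags of size 3.
- There is at most one path of increasing height between two nodes. Such a path is therefore a geodesic.
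- The total cost of $G_h$ is $(h+1)/2$ times its number of ports.

Say that a yard *sees* a node if a path of increasing height joins them with no yard in its interior. Call a set of yards *independent* if no member sees another. The claim is that an independent set costs at most the number of ports that it sees. This is clear for $G_1$.

For the induction step, fix an outer port $a$. Let $n_a$ count the ports $b$ of its inner copy that the set sees, plus the associated new yards $k$ that belong to the set. Independence gives $n_a\le p$. By induction, the cost of the set in this inner copy and its new yards is at most $n_a$. The cost in the outer copy is at most $p$ for each outer port seen. If $a$ is seen, all $2p\ge p+n_a$ new ports adjacent to $a$ are seen. Otherwise exactly $n_a$ of them are seen. Summing over $a$ proves the claim.

Let $C$ be the total cost of $G_w$, and put $t=\lceil(w+1)/4\rceil$. Form the covering instance of all paths of increasing height that contain exactly $t$ yards. Setting $y$, $x$ and $\lambda$ to $1/t$ at the yards of $G_w$ gives a fractional solution of cost $C/t$.

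In an integer solution, the yards without a truck contain no sequence of $t$ yards in which each sees the next. Group them by the length of the longest such sequence ending at each one. This gives at most $t-1$ independent sets. Their total cost is at most $2(t-1)C/(w+1)<C/2$. The optimum is therefore at least $C/2$, and the ratio is at least $t/2$. ■

**Trees** already rule out an approximation scheme unless P = NP. The vertex cover reduction of [1] can be placed on a star whose center is a junction and whose leaves are the vertices. Each edge gives a geodesic between two leaves, and the covering instance lies on a tree. Thus the problem is in APX and is APX-hard for regular instances with any fixed positive bounds on $w$, $r$ and $L$.

The **assumptions on the runs** cannot simply be dropped. In each of the following cases, a hitting set instance is encoded with one yard per element and one single-purchase locomotive per set.

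- If delay costs may vary freely within a run, use a single line and make the delay prohibitive at yards outside the set.
- If $r$ is unbounded, use a star and let the locomotive visit the leaves in its set.
- If shortest paths need not be unique, use a chain of pairs of equally long parallel tracks, with a yard on one track of each pair.

These networks have treewidth at most 2, and logarithmic hardness follows from [12].

**Several truck sizes** can be allowed. Suppose that $TT_k$ takes $\kappa$ values, each at least $\max_iLT_i$, and use $TT_k$ in (7). Restrict every order to the yards of one size that carry at least $1/(4r\kappa)$ of its $\alpha$-weight. Then apply Sections 4 and 5 to each size separately, treating the other yards as junctions. The ratio in Theorem 1(a) grows by at most a factor $\kappa$.

For bounded $r$ and $L$, the worst integrality gap of (5)–(7) on regular instances lies between $\Omega(w)$ and $O(w^4\log 2w)$. Its exact order remains open. The cyclic schedules, operational rules and emergency deliveries discussed in [1] are not covered by Theorem 1(a).

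## Appendix – Proof of Lemma 1

The argument is that of [17, 18], specialized to prefixes. Let $n$ be the number of yards. Place $\lfloor2n\min\{1,\tilde y_k\}\rfloor$ tokens at yard $k$, each of cost $CC_k$. Every sequence then holds at least $n$ tokens.

The algorithm selects yards and discards tokens in rounds. It maintains an integer $t$, initially $n$, such that every sequence not yet met by a selected yard holds at least $t$ tokens. Choose an integer $K=O(\log\varphi)$, $K\ge2$, such that

$$s(t):=\sqrt{3t\ln(\varphi t)}\le t/4\qquad\text{for all }t>K.$$

Let $C$ be the current total cost of the tokens, and define

$$\Psi=(\text{cost of the selected yards})+KC/t.$$

Initially $\Psi\le2K\sum_kCC_k\tilde y_k$.

Suppose that $t>K$, and let $X$ be the set of yards that hold tokens. The *head* of a remaining sequence is the shortest prefix of its restriction to $X$ that holds at least $t$ tokens. A head has at most $t$ yards.

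For any nonempty $X'\subseteq X$, a head contained in $X'$ is also a prefix of a restriction to $X'$. There are at most $\varphi|X'|t^2$ such distinct heads, so some yard of $X'$ lies in at most $\varphi t^3$ of them. Starting from $X'=X$, repeatedly remove such a yard and make it the *owner* of those heads. Each head has an owner among its yards, and each yard owns at most $\varphi t^3$ heads.

Keep each token independently with probability $\frac12$, and put $t'=\lceil t/2-s(t)\rceil$. If a head retains fewer than $t'$ tokens, select its owner. This preserves the invariant with $t'$ in place of $t$.

By Hoeffding's inequality, a given head fails with probability at most $\exp(-2s(t)^2/t)=(\varphi t)^{-6}$. The expected cost of the newly selected yards, counted once per failed head, is therefore at most $Ct^{-3}$. The expected new value of $KC/t$ is

$$\frac{KC}{2t'}\le\frac{KC}{t}\Big(1+\frac{4s(t)}t\Big).$$

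Hence the expected new value of $\Psi$ is at most $(1+5s(t)/t)\Psi$. The conditional expectations involved are sums of binomial probabilities and token costs. The tokens can thus be decided one at a time, deterministically, so that this bound is attained.

Each round has $t/4\le t'\le t/2$. For $t>K$, the ratio $s(t)/t$ is decreasing, is at most $\frac14$, and is multiplied by at most $0.9$ when $t$ doubles. Its sum over all rounds is bounded by an absolute constant. So $\Psi$ grows by only a constant factor.

When $1\le t\le K$, select every yard that still holds a token. This meets all remaining sequences and costs at most $C\le KC/t$. The total cost is at most the final value of $\Psi$, which is $O(\log\varphi)\sum_kCC_k\tilde y_k$. ■
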